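\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mA}{\mathcal{A}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\cpx}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{alg}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[The relaxation order for detecting copositivity]
{The Worst-Case Relaxation Order for Detecting Copositive Matrices and Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2010]{15A69, 15B48, 90C22}
\keywords{copositivity, matrix, tensor, semidefinite relaxation, degree bound}

\begin{abstract}
Copositivity of a symmetric matrix or tensor means that its form takes no
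negative value on the nonnegative orthant. Nie, Yang and Zhang gave a hierarchy
of semidefinite relaxations that decides this property at some finite order,
with no bound on that order. For $n\times n$ matrices with $n\ge5$, we show that
the worst-case order of their hierarchy lies between $n-2$ and $n+1$. The upper
bound needs no nondegeneracy assumption, and it remains true with $n$ replaced by
the affine rank of the columns (if that is at least three). At this order, every
optimizer of the relaxation can be rounded deterministically to a global
minimizer over the simplex. For tensors of order $m\ge3$, we show that no bound
in terms of $m$ and $n$ exists. After a generic rescaling of the variables,
however, every tensor of flattening rank $\rho$ is decided at the order
$\lceil(m+\frac12)(\rho+2)\rceil$, whatever its dimension.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Copositive matrices}

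Let $A$ be a real symmetric $n\times n$ matrix. One calls $A$ {\it copositive}
when
\[
x^TAx\ge0\quad\text{for every } x\in\re^n_+ .
\]
Many nonconvex quadratic and combinatorial problems can be written as linear
problems over the cone of such matrices or over its dual; see the survey
\cite{Dur10}. Deciding copositivity is co-NP-complete \cite{MK87}.

The usual semidefinite tests approximate the copositive cone from inside, as in
Parrilo's hierarchy \cite{Par00}. For $n\ge6$, some copositive matrices are
missed by all levels of that hierarchy \cite{LV23}. For $n\ge5$, the copositive
cone is not the projection of a spectrahedron \cite{BKT}, so no fixed level of
any such approximation is exact. Certificates with a free multiplier are studied
for special families of matrices in \cite{BV26}.

\subsection{Copositive tensors}

Write $\mathtt{S}^m(\re^n)$ for the space of real symmetric tensors of order $m$
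and dimension $n$. Each $\mA\in\mathtt{S}^m(\re^n)$ has the form
\[
\mA(x)=\sum_{1\le i_1,\ldots,i_m\le n}\mA_{i_1\ldots i_m}x_{i_1}\cdots x_{i_m},
\]
and $\mA$ is {\it copositive} when this form is nonnegative on $\re^n_+$
\cite{Qi13}. Equivalently, its minimum $v^*$ over the standard simplex is
nonnegative. Matrices are the case $m=2$.

Nie, Yang and Zhang \cite{NYZ} strengthened Lasserre's relaxations \cite{Las01}
of this minimization by the Lagrange multiplier expressions of \cite{Nie19}. This
gives lower bounds $v_k\le v^*$, indexed by the relaxation order $k$. Their main
result \cite[Theorem~3.2]{NYZ} is that $v_k=v^*$ for all large $k$, and that when
$v^*<0$ a second hierarchy with a generic objective eventually finds a point
refuting copositivity. Huang and Xie \cite{HX26} extended this to copositivity
over the semidefinite cone.

These finite convergence theorems do not say how large $k$ must be, and the
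general order bounds that we know of do not settle the question. Hua and Qu
\cite{HQ21} obtain a linear bound for $n$ equations in $n$ variables with no
common zero at infinity, and apply it to copositivity. Their hypothesis forces
the complex solution set to be finite. Mai \cite{Mai22} gives degree bounds for
representations based on optimality conditions, but those for quadratic modules,
which underlie \cite{NYZ}, are implicit. The recent bound of Huang \cite{Huang26}
assumes strict complementarity and second order sufficiency at every minimizer,
and it depends on the conditioning of the instance.

\subsection{Contributions}

We determine the worst-case order of the relaxations of \cite{NYZ} for matrices,
up to an additive constant. Let $e$ be the all-ones vector. The
{\it affine rank} of $A$ is
\begin{equation}\label{df:r}
r:=\operatorname{rank}\begin{bmatrix}A\\ e^T\end{bmatrix}
\le\min\{n,\operatorname{rank}A+1\}.
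\end{equation}
Our main result, Theorem~\ref{thm:mat}, shows that
\[
v_k=v^*\quad\text{for every symmetric matrix and every } k\ge\max\{r+1,4\}.
\]
The relaxation is exactly that of \cite{NYZ}, and the matrix may have infinitely
many minimizers or critical points. A global minimizer can be read off from any
optimizer in at most $r$ rounding steps, so neither the second hierarchy nor its
generic objective is needed. Conversely, for each $n\ge5$ we construct a
copositive matrix with $v_{n-3}<0$. Hence the least order $k^*(n)$ that is exact
for all $n\times n$ matrices satisfies
\begin{equation}\label{kstar}
n-2\le k^*(n)\le n+1\qquad(n\ge5).
\end{equation}

Theorem~\ref{thm:ten} shows how far this extends to tensors. For each $m\ge3$,
the order is unbounded in a fixed dimension, even for tensors with nonnegative
entries. A bound that is linear in the rank and independent of the dimension
holds again after a generic rescaling of the variables. The genericity concerns
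only the rescaling; the tensor is arbitrary.

Section~2 collects facts on moment matrices and integral dependence. Section~3
states the algorithm and the two theorems, and proves the upper bounds. Section~4
constructs the examples for the lower bounds. Section~5 discusses the results and
what remains open.

\section{Preliminaries}

Let $[n]=\{1,\ldots,n\}$, let $e_i$ be the $i$th unit vector, and let
$\partial_i=\partial/\partial x_i$. Throughout,
\[
s:=e^Tx,\qquad x_S:=\prod_{i\in S}x_i\quad(S\subseteq[n]),\qquad x_\emptyset:=1 .
\]
The entrywise product of two vectors is $w\circ x$. The real polynomials of
degree at most $d$ form the space $\re[x]_d$, and $\N^n_d$ is the set of exponents
of their monomials.

A vector $y\in\re^{\N^n_{2k}}$ defines the linear functional
\[
\mL(g):=\langle g,y\rangle:=\sum_\alpha g_\alpha y_\alpha,\qquad
g=\sum_\alpha g_\alpha x^\alpha\in\re[x]_{2k}.
\]
The {\it localizing matrix} $L^{(k)}_q[y]$ of a polynomial $q$ is the matrix of
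the bilinear form $(g,h)\mapsto\mL(qgh)$ on $\re[x]_{k-\lceil\deg(q)/2\rceil}$.
It is empty if $\deg q>2k$. The {\it moment matrix} is $M_k[y]:=L^{(k)}_1[y]$.
Put
\[
\mK:=\{g\in\re[x]_k:\ \mL(g^2)=0\}.
\]
The following is a variant of a standard fact; cf.\ \cite{Lau09}.

\begin{lemma}\label{lem:ker}
Suppose $M_k[y]\succeq0$ and $L^{(k)}_{1-\|x\|^2}[y]\succeq0$. Then $\mK$ is a
subspace. For $g\in\mK$ and $h\in\re[x]$, we have $gh\in\mK$ if $\deg(gh)\le k$,
and $\mL(gh)=0$ if $\deg(gh)\le2k$.
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, $\mK$ consists of those $g\in\re[x]_k$ with
$\mL(gq)=0$ for all $q\in\re[x]_k$. If $g\in\mK$ and $\deg g<k$, then
$\sum_i\mL(x_i^2g^2)\le\mL(g^2)=0$, so every $x_ig$ is in $\mK$. Induction gives
the first claim on $gh$. For the second, factor each monomial of $h$ as $h'h''$
with $\deg(gh')\le k$ and $\deg h''\le k$.
\end{proof}

In this setting, let $W$ be a subspace of $\re[x]_d$, $d\le k$. Then
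$H:=W/(W\cap\mK)$ is a Euclidean space with the inner product $(g,h):=\mL(gh)$.
We use the same symbol for a polynomial and its class. If $2d+\deg q\le2k$, then
by Lemma~\ref{lem:ker} there is a unique self-adjoint operator $Q$ on $H$ with
\[
(g,Qh)=\mL(qgh)\qquad(g,h\in W).
\]
We call it the {\it compression} of $q$ to $H$.

The rest of this section is used only for tensors. An element $h$ of a ring is
{\it integral} over an ideal $J$ if $h^N+c_1h^{N-1}+\cdots+c_N=0$ for some $N\ge1$
and $c_i\in J^i$. These elements form an ideal containing $J$, and integral
dependence is transitive. The valuative criterion says that $h\in\cpx[x]$ is
integral over $(g_1,\ldots,g_\ell)$ if and only if
\[
\operatorname{ord}h(x(t))\ge\min_i\operatorname{ord}g_i(x(t))
\quad\text{for all } x(t)\in\cpx[[t]]^n .
\]
See \cite{HS06,LT08} for these facts. For a form $g$, let
\[
J(g):=(x_1\partial_1g,\ldots,x_n\partial_ng)\subseteq\cpx[x].
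\]
For a derivation $\delta$ of the field $\cpx$, let $g^\delta$ be obtained by
applying $\delta$ to the coefficients of $g$. The next lemma is a logarithmic
version of Teissier's idealistic Bertini theorem \cite{Tei77}.

\begin{lemma}\label{lem:der}
If $g$ is a form of degree $m\ge1$, then $g^\delta$ is integral over $J(g)$.
\end{lemma}

\begin{proof}
Take $x(t)\in\cpx[[t]]^n$, and let $\omega$ be the least order of the series
$(x_i\partial_ig)(x(t))$. By Euler's identity,
$\operatorname{ord}g(x(t))\ge\omega$. Acting on coefficients, $\delta$ is a
derivation of $\cpx[[t]]$ that never lowers the order. So every term on the right
of
\[
g^\delta(x(t))=\delta\big(g(x(t))\big)-\sum_i(\partial_ig)(x(t))\,\delta(x_i(t))
\]
has order at least $\omega$.
\end{proof}

We also need the Brian\c con--Skoda theorem \cite{BS74} on a union of coordinate
subspaces. For $\rho\ge1$, let $I_\rho$ be the ideal generated by the $x_S$ with
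$|S|=\rho+1$; it is zero if $\rho\ge n$. More general statements are known
\cite{MMRS,WZ25}. We include a short proof, by the Frobenius argument of Hochster
and Huneke \cite{HH90}.

\begin{lemma}\label{lem:BS}
Let $J\subseteq\cpx[x]$ be generated by forms of degree $m\ge1$, and let $h$ be a
form of degree $m$ that is integral over $J$. Then $h^{\rho+1}\in J+I_\rho$.
\end{lemma}

\begin{proof}
Work in $\cpx[x]/I_\rho$. Its Hilbert function is $O(\nu^{\rho-1})$ in degree
$\nu$, so the subalgebra generated by the generators of $J$ has dimension at most
$\rho$. By graded Noether normalization, this subalgebra is finite over
$\cpx[b_1,\ldots,b_\rho]$ for some forms $b_i\in J$ of degree $m$. Thus the
generators of $J$, and hence $h$, are integral over
$\mathfrak b=(b_1,\ldots,b_\rho)$. Let $N$ be the degree of an equation of
integral dependence for $h$.

Suppose $h^{\rho+1}\notin\mathfrak b$. The part of $\mathfrak b$ of degree
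$m(\rho+1)$ is the column space of a matrix formed from the coefficients of the
$b_i$, and the rank of this matrix increases when the column $h^{\rho+1}$ is
appended. Choose a nonzero minor showing this. Take the subring of $\cpx$
generated by the inverse of this minor and all coefficients of $h$, of the $b_i$,
and of the equation written out in terms of the $b_i$. Modulo a maximal ideal it
becomes a finite field $\mathbb F$. In $\mathbb F[x]/I_\rho$ the equation still
holds, and still $h^{\rho+1}\notin\mathfrak b$.

The equation gives $h^\nu\in\mathfrak b^{\nu-N}$ for $\nu\ge N$. If $q\ge N$ is a
power of $|\mathbb F|$, then
\[
(h^{\rho+1})^q\in\mathfrak b^{\rho q}\subseteq(b_1^q,\ldots,b_\rho^q).
\]
Let $\pi$ be the linear map on $\mathbb F[x]$ that sends $x^{q\alpha}$ to
$x^\alpha$ and all other monomials to $0$. It preserves $I_\rho$ and satisfies
$\pi(a^qb)=a\pi(b)$. Applying $\pi$ gives $h^{\rho+1}\in\mathfrak b$, a
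contradiction.
\end{proof}

\section{A semidefinite algorithm of explicit order}

Let $f$ be a form of degree $m\ge2$, and consider
\begin{equation}\label{pop}
v^*:=\min_{x\in\Delta}f(x),\qquad\Delta:=\{x\in\re^n_+:\ e^Tx=1\}.
\end{equation}
At a minimizer, the Lagrange multiplier of $x_i\ge0$ is the value of
\[
p_i:=\partial_if-mf .
\]
The relaxation of order $k$ introduced in \cite{NYZ} is
\begin{equation}\label{sdp}
\left\{\begin{array}{rl}
v_k:=\min&\langle f,y\rangle\\[2pt]
\text{s.t.}&L^{(k)}_{s-1}[y]=0,\quad L^{(k)}_{x_ip_i}[y]=0\quad(i\in[n]),\\[2pt]
&L^{(k)}_{x_i}[y]\succeq0,\quad L^{(k)}_{p_i}[y]\succeq0\quad(i\in[n]),\\[2pt]
&L^{(k)}_{1-\|x\|^2}[y]\succeq0,\quad M_k[y]\succeq0,\quad y_0=1,\quad
y\in\re^{\N^n_{2k}}.
\end{array}\right.
\end{equation}
For $k\ge m/2$ its feasible set is compact and contains the moment vector of every
minimizer of \eqref{pop}. So $v_k$ is attained, and $v_k\le v_{k+1}\le v^*$
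\cite[Section~3]{NYZ}. If $k\ge m+2$, the equality constraints show that every
feasible $y$ satisfies
\begin{equation}\label{inK}
s-1\in\mK,\qquad x_ip_i\in\mK\quad(i\in[n]).
\end{equation}

The {\it flattening rank} $\rho$ of a tensor $\mA$ is the dimension of the span of
the partial derivatives of $\mA(x)$. It is at most $n$. The following algorithm
solves \eqref{sdp} only once.

\begin{alg}\label{alg}
The input is a nonzero tensor $\mA\in\mathtt S^m(\re^n)$, written $A$ if $m=2$.
\begin{itemize}
\item[Step 0:] If $m=2$, put $w:=e$ and $k:=\max\{r+1,4\}$, with $r$ as in
\eqref{df:r}. If $m\ge3$, choose a generic positive vector $w$ and put
$k:=\lceil(m+\frac12)(\rho+2)\rceil$. Let $f(x):=\mA(w\circ x)$.
\item[Step 1:] Compute an optimizer $y$ of \eqref{sdp}. If $v_k\ge0$, report that
$\mA$ is copositive and stop. Otherwise put $S:=\emptyset$.
\item[Step 2:] Define $u\in\re^n$ by
$u_j:=\langle x_jx_S^2,y\rangle/\langle x_S^2,y\rangle$.
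\item[Step 3:] If $m=2$ and some $j$ has $u_j>0$ and $(Au)_j\ne v_k$, add one such
$j$ to $S$ and return to Step~2. Otherwise output $w\circ u$ as a point refuting
copositivity.
\end{itemize}
\end{alg}

Step~2 reweights the moments by a square, a device familiar from rounding
algorithms for sum-of-squares relaxations \cite{BKS14}. Here the rounding turns
out to be exact. We begin with matrices.

\begin{theorem}\label{thm:mat}
For $f=x^TAx$, the relaxation \eqref{sdp} has the following properties.
\begin{itemize}
\item[(i)] For every symmetric matrix $A$ of affine rank $r$ and every
$k\ge\max\{r+1,4\}$, we have $v_k=v^*$.
\item[(ii)] For such $k$ and every optimizer $y$, Steps 2 and 3 started from
$S=\emptyset$ are well defined. They add at most $r$ indices and end at a global
minimizer $u$ of \eqref{pop}. This holds whatever the sign of $v^*$.
\item[(iii)] For every $n\ge5$ there is a copositive $n\times n$ matrix with
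$v_k<0$ for all $k\le n-3$.
\end{itemize}
\end{theorem}

The proof uses compressed multiplication operators, as does the theory of flat
extensions (see \cite{Lau09}). There one shows that the compressions of the
variables commute with one another. We only show that they commute with the
compression of $f$, which does not require flatness.

\begin{proof}
(i) Let $y$ be feasible. Let $a_1,\ldots,a_n$ be the columns of $A$, and put
$\ell_i:=a_i^Tx$, so that $p_i=2(\ell_i-f)$. Since $k\ge4$, \eqref{inK} and
Lemma~\ref{lem:ker} give
\begin{equation}\label{minor}
x_ix_j(\ell_i-\ell_j)=\tfrac12\big(x_j\cdot x_ip_i-x_i\cdot x_jp_j\big)\in\mK .
\end{equation}

Call $S\subseteq[n]$ {\it independent} if the family $(a_i)_{i\in S}$ is affinely
independent. Then $|S|\le r$. The empty set and all singletons are independent.
For independent $S$, let $S^+$ be the set of $j\notin S$ such that $S\cup\{j\}$ is
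independent. If $j\notin S^+$, then $a_j$ is an affine combination of the $a_i$
with $i\in S$. Hence, for $z\in\re^n$ and $c\in\re$,
\begin{equation}\label{closure}
(Az)_i=c\ \text{ for all } i\in S\quad\Longrightarrow\quad
(Az)_j=c\ \text{ for all } j\notin S^+ .
\end{equation}

Let $W$ be the span of the $x_S$ with $S$ independent, and let $H=W/(W\cap\mK)$.
As $2r+2\le2k$, the compressions $T$ of $f$ and $X_j$ of $x_j$ are defined. Since
$r\le k-1$, the constraints of \eqref{sdp} give
\begin{equation}\label{X}
X_j\succeq0,\qquad X_1+\cdots+X_n=I,\qquad X_jx_S=x_{S\cup\{j\}}\quad(j\in S^+).
\end{equation}
If $i\in S$, then $x_S(\ell_i-f)$ is a multiple of $x_ip_i$. Therefore
\begin{equation}\label{TS}
(x_S,Tg)=\mL(x_S\ell_ig)=\sum_jA_{ij}(x_S,X_jg)\qquad(i\in S,\ g\in W).
\end{equation}

{\it A spanning set of $H$.}
Let $S$ be nonempty and independent. Suppose that $u\in\re^n$ and $t\in\re$
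satisfy
\begin{equation}\label{crit}
u_j=0\quad(j\notin S),\qquad(Au)_i=t\quad(i\in S).
\end{equation}
By \eqref{closure}, we have the polynomial identity
\begin{equation}\label{tri}
x_S\,u^TAx=g_S+t\,x_S(s-1),\qquad
g_S:=t\,x_S+\sum_{j\in S^+}\big((Au)_j-t\big)x_{S\cup\{j\}},
\end{equation}
and $g_S\in W$. Call $S$ {\it regular} if \eqref{crit} has a solution with
$e^Tu=1$. No sign condition is imposed on $u$.

Suppose $S$ is not regular, and let $A_S$ be the principal submatrix on $S$. The
last unit vector is then outside the range of the symmetric matrix
$\left[\begin{smallmatrix}A_S&e\\e^T&0\end{smallmatrix}\right]$, so some vector in
its kernel has last entry $-1$. This gives a solution of \eqref{crit} with $t=1$
and $e^Tu=0$. Fix $i_0\in S$. By \eqref{minor} and $|S|+1\le k$,
\[
x_S\,u^TAx=\sum_{i\in S}u_i\,x_S(\ell_i-\ell_{i_0})\in\mK .
\]
Hence $g_S\in\mK$. That is, in $H$ the monomial $x_S$ is a combination of
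monomials of larger independent sets. Also $1=\sum_ix_i$ in $H$. By downward
induction on $|S|$, the $x_S$ with $S$ regular span $H$.

{\it The operator $T$ commutes with every $X_j$.}
Let $S,S'$ be regular, with solutions $u,u'$ of \eqref{crit} whose entries sum to
one. Multiply \eqref{TS} by $u_i$ and sum over $i\in S$. With \eqref{tri}, this
gives $Tx_S=g_S$. Likewise $Tx_{S'}=g_{S'}$. Using \eqref{tri} again, we get
\begin{align*}
(x_{S'},X_jTx_S)-(x_{S'},TX_jx_S)
&=\mL(x_jx_{S'}g_S)-\mL(x_jx_Sg_{S'})\\
&=\mL\big(x_jx_Sx_{S'}(u-u')^TAx\big)\\
&=\sum_{i\in S,\ i'\in S'}u_iu'_{i'}\,
\mL\big(x_jx_Sx_{S'}(\ell_i-\ell_{i'})\big).
\end{align*}
Each polynomial in the last line is a multiple of $x_ix_{i'}(\ell_i-\ell_{i'})$
and has degree at most $2r+2\le2k$. So the sum vanishes, by \eqref{minor} and
Lemma~\ref{lem:ker}. Thus $X_jT=TX_j$.

{\it Every eigenvalue of $T$ is a value of $f$ on $\Delta$.}
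Let $c$ be an eigenvalue, and let $P$ be the orthogonal projection onto its
eigenspace. It is a polynomial in $T$, so it commutes with each $X_j$. Among the
independent sets with $Px_S\ne0$, choose $S$ maximal under inclusion. Put
\[
g:=Px_S,\qquad z_j:=\frac{(g,X_jg)}{(g,g)}=\frac{(x_S,X_jg)}{(x_S,g)} .
\]
By \eqref{X}, $z\in\Delta$. If $j\in S^+$, then $X_jg=Px_{S\cup\{j\}}=0$ by
maximality, so $z_j=0$. By \eqref{TS} and $Tg=cg$, we have $(Az)_i=c$ for
$i\in S$. By \eqref{closure}, $(Az)_j=c$ whenever $z_j\ne0$. Hence
$c=z^TAz\ge v^*$.

It follows that $T\succeq v^*I$, and so $\langle f,y\rangle=(1,T1)\ge v^*$. This
proves $v_k=v^*$.

(ii) If $y$ is optimal, then $(1,T1)=v^*$ and $T\succeq v^*I$, so $T1=v^*1$. By
\eqref{X}, each $x_S$ with $S$ independent is obtained from $1$ by applying
operators $X_j$. These commute with $T$, so $T=v^*I$.

We claim that, throughout the loop, $S$ is independent and $x_S\ne0$ in $H$. This
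is true for $S=\emptyset$. If it is true for $S$, then
$u_j=(x_S,X_jx_S)/(x_S,x_S)$ is defined, and $u\in\Delta$. By \eqref{TS} with
$g=x_S$ and by \eqref{closure}, $(Au)_j=v^*$ for all $j\notin S^+$. So an index
$j$ chosen in Step~3 lies in $S^+$, and $u_j>0$ implies
$x_{S\cup\{j\}}=X_jx_S\ne0$. This proves the claim, and shows that at most $r$
indices are added. When the loop ends, $(Au)_j=v^*$ on the support of $u$, so
$u^TAu=v^*$.

(iii) The matrix is constructed in Example~\ref{ex:mat}.
\end{proof}

We turn to tensors. Let $\mathbb K$ be the field generated over $\mathbb Q$ by the
entries of $\mA$. We call a positive vector $w$ {\it generic} if its entries are
algebraically independent over $\mathbb K$. Since $\mathbb K$ is countable, almost
every positive $w$ is generic. Replacing $\mA(x)$ by $\mA(w\circ x)$ does not
affect copositivity.

\begin{theorem}\label{thm:ten}
Let $0\ne\mA\in\mathtt S^m(\re^n)$ have flattening rank $\rho$, let $w$ be
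generic, and let $f(x)=\mA(w\circ x)$. For every $k\ge(m+\frac12)(\rho+2)$:
\begin{itemize}
\item[(i)] $\mA$ is copositive if and only if $v_k\ge0$.
\item[(ii)] If $\mA$ is not copositive, then $v_k=v^*$, and
$(y_{e_1},\ldots,y_{e_n})$ is a global minimizer of \eqref{pop} for every
optimizer $y$ of \eqref{sdp}.
\end{itemize}
The rescaling cannot be omitted:
\begin{itemize}
\item[(iii)] Suppose $m\ge4$ and $n\ge4$, or $m=3$ and $n\ge13$. For every
$k\ge m/2$ there is a tensor $\mA\in\mathtt S^m(\re^n)$ with nonnegative entries
such that $v_k<0$ for $f=\mA(x)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $y$ be feasible, and put $d:=m(\rho+1)$. The assumption on $k$ implies
\begin{equation}\label{deg}
k\ge d+m,\qquad 2k\ge2d+m+\rho+2 .
\end{equation}
For polynomials of degree at most $k$, write $g\equiv h$ if $g-h\in\mK$. As in
\cite{NDS06,Nie19}, we will separate the critical values of $f$. The task is to do
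so with polynomials of degree at most $d$.

{\it Two congruences.}
For $c\in\re\setminus\{0\}$, let $g:=f-cs^m$. First we show
\begin{equation}\label{supp}
s^{m-1}I_\rho\subseteq J(g).
\end{equation}
If $|S|=\rho+1$, there is a nontrivial relation
$\sum_{i\in S}\gamma_i\partial_i\mA(x)=0$ with $\gamma_i\in\mathbb K$. Then
\[
\sum_{i\in S}\frac{\gamma_i}{w_i}\,\partial_ig
=-mc\Big(\sum_{i\in S}\frac{\gamma_i}{w_i}\Big)s^{m-1}.
\]
The coefficient on the right is nonzero, since $w$ is generic. Multiplying by
$x_S$ proves \eqref{supp}.

Suppose $z$ is a real linear form such that $s^{m-1}z$ is integral over $J(g)$.
By Lemma~\ref{lem:BS} and \eqref{supp},
\[
s^{m-1}(s^{m-1}z)^{\rho+1}=\sum_iq_i\,x_i\partial_ig .
\]
Taking homogeneous and real parts, we may assume that the $q_i$ are real forms of
degree $d-1$. Now
\[
x_i\partial_ig=x_ip_i+mx_i(f-c)+mc\,x_i(1-s^{m-1}).
\]
So \eqref{inK}, \eqref{deg} and Lemma~\ref{lem:ker} give
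$z^{\rho+1}\equiv(f-c)Q$, where $Q=m\sum_iq_ix_i\in\re[x]_d$.

We apply this twice. Recall that in characteristic zero a derivation of a field
extends to any larger field. If $c$ is transcendental over $\mathbb K(w)$, there
is a derivation $\delta$ of $\cpx$ that vanishes on $\mathbb K(w)$ and has
$\delta(c)=1$. Then $g^\delta=-s^m$, so Lemma~\ref{lem:der} allows $z=s$. Hence
\begin{equation}\label{res}
1\equiv(f-c)Q_c\quad\text{for some } Q_c\in\re[x]_d .
\end{equation}
Next, let $\delta_j$ be a derivation of $\re$ that vanishes on $\mathbb K$, with
$\delta_j(w_j)=w_j$ and $\delta_j(w_i)=0$ for $i\ne j$. Extend it to $\cpx$. Then
$f^{\delta_j}=x_j\partial_jf$. For any real $c\ne0$ we get
\[
g^{\delta_j}-x_j\partial_jg=mc\,s^{m-1}\big(x_j-u_j(c)s\big),\qquad
u_j(c):=\frac{\delta_j(c)}{mc}\in\re .
\]
By Lemma~\ref{lem:der} we may take $z=x_j-u_j(c)s$. Hence
\begin{equation}\label{pt}
\big(x_j-u_j(c)\big)^{\rho+1}\equiv(f-c)Q_{c,j}
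\quad\text{for some } Q_{c,j}\in\re[x]_d .
\end{equation}

{\it Splitting by eigenvalues.}
Take $W=\re[x]_d$, and let $T$ be the compression of $f$ to $H$. In $H$, write
$1=h_1+\cdots+h_N$, where the $h_i$ are nonzero eigenvectors of $T$ for distinct
eigenvalues $\lambda_i$. Choose $N$ distinct real numbers $c$ that are
transcendental over $\mathbb K(w)$ and are not eigenvalues of $T$. For each of
them, \eqref{res} gives $(T-c)Q_c=1$, that is,
\[
Q_c=\sum_i\frac{h_i}{\lambda_i-c}\quad\text{in } H .
\]
Cauchy matrices are invertible, so each $h_i$ is congruent to a combination of
these $Q_c$. Since $fQ_c\equiv1+cQ_c$, the product $fh_i$ is congruent to a
polynomial in $W$. That polynomial must represent $Th_i$. Therefore
\begin{equation}\label{eig}
(f-\lambda_i)h_i\in\mK .
\end{equation}
Let $q\in\re[x]_{\rho+2}$ and $l\ne i$. We have
\[
(\lambda_l-\lambda_i)h_ih_l=h_l(f-\lambda_i)h_i-h_i(f-\lambda_l)h_l ,
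\]
so $\mL(h_ih_lq)=0$ by \eqref{deg}, \eqref{eig} and Lemma~\ref{lem:ker}. As
$1\equiv\sum_lh_l$, it follows that
\begin{equation}\label{idem}
\mL(h_i^2q)=\mL(h_iq)\qquad(q\in\re[x]_{\rho+2}).
\end{equation}

{\it Every nonzero $\lambda_i$ is a value of $f$ on $\Delta$.}
Fix $i$ with $\lambda_i\ne0$. Put $h:=h_i$, $u_j:=u_j(\lambda_i)$ and
$z_j:=x_j-u_j$. Let $2\nu$ be the even number in $\{\rho+1,\rho+2\}$. Applying
\eqref{idem}, \eqref{pt} and \eqref{eig} in turn gives
\[
\mL(h^2z_j^{2\nu})=\mL(hz_j^{2\nu})
=\mL\big(h(f-\lambda_i)Q_{\lambda_i,j}\,z_j^{2\nu-\rho-1}\big)=0 ;
\]
all degrees are at most $2k$, by \eqref{deg}. So $hz_j^\nu\in\mK$. If
$hz_j^a\in\mK$ with $a\ge2$, then $hz_j^{a-1}\in\mK$, because
$(hz_j^{a-1})^2=hz_j^a\cdot hz_j^{a-2}$. Thus
\begin{equation}\label{atom}
h\,(x_j-u_j)\in\mK\qquad(j\in[n]).
\end{equation}
Consequently $u_j=\mL(x_jh^2)/\mL(h^2)$, and the constraints of \eqref{sdp} show
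that $u\in\Delta$. Also \eqref{atom} implies $h(f-f(u))\in\mK$. Comparing with
\eqref{eig}, we get $\lambda_i=f(u)\ge v^*$.

Finally,
\begin{equation}\label{avg}
\langle f,y\rangle=\sum_i\lambda_i\,(h_i,h_i),\qquad\sum_i(h_i,h_i)=1 .
\end{equation}
Hence $\min\{v^*,0\}\le v_k\le v^*$, which proves (i).

(ii) If $v^*<0$, these inequalities give $v_k=v^*$, and every $\lambda_i$ is at
least $v^*$. For an optimal $y$, \eqref{avg} then forces $N=1$, $\lambda_1=v^*$
and $h_1\equiv1$. By \eqref{atom}, $y_{e_j}=u_j$ for all $j$, where $u\in\Delta$
and $f(u)=v^*$.

(iii) The tensors are constructed in Example~\ref{ex:ten}.
\end{proof}

\begin{remark}
The upper bounds do not use the constraints $L^{(k)}_{p_i}[y]\succeq0$, while the
lower bounds hold with these constraints present. As in \cite[Theorem~3.2]{NYZ},
all statements concern exact solutions of \eqref{sdp}. We make no claim about
round-off errors.
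\end{remark}

\section{Worst-case examples}

This section proves part (iii) of both theorems by exhibiting feasible points of
\eqref{sdp}. A polynomial $F$ of degree at most $m$ agrees on the hyperplane $s=1$
with a unique form $f$ of degree $m$, obtained by homogenizing with $s$. By
Euler's identity, $p_i(x)$ is the derivative of $f$ in the direction $e_i-x$,
which is tangent to this hyperplane. Hence
\begin{equation}\label{pF}
p_i=\partial_iF-x^T\nabla F\qquad\text{on the hyperplane } s=1 .
\end{equation}

The first example uses a measure on $2^{n-3}$ critical points, one of which lies
just outside the simplex. The idea of cutting off a single vertex of a cube by a
very small margin comes from lower bounds for $0/1$ programs; see Kurpisz,
Lepp\"anen and Mastrolilli \cite{KLM}. Here the constraints cannot be chosen
freely, so the cube has to arise from the optimality conditions of the objective
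itself.

\begin{example}\label{ex:mat}
Let $n\ge5$, and put
\[
N:=n-4,\qquad\kappa:=\frac1{2N},\qquad\beta:=\frac1{4N+2},\qquad0<\eps\le\frac14 .
\]
For $t=(t_0,t_1,\ldots,t_N)$, write $\sigma:=t_1+\cdots+t_N$, $\tau:=\eps+\sigma$
and $\theta:=1-\sigma+\kappa t_0$. Define
\begin{gather*}
\varphi(t):=\kappa t_0(2\tau-t_0)+2\sigma-\sigma^2-(t_1^2+\cdots+t_N^2),\\
g_1:=2t_0+\sigma-\eps,\qquad g_2:=3(\tau-t_0),\qquad g_3:=5(1-\beta-\sigma).
\end{gather*}
Then $t_0+\sigma+g_1+g_2+g_3$ equals the constant $C:=5(1-\beta)+2\eps$. Let
$\Pi$ be the polytope given by $t\ge0$ and $g_1,g_2,g_3\ge0$.

{\it The minimum over $\Pi$.}
On $\Pi$ we have $\max\{0,(\eps-\sigma)/2\}\le t_0\le\tau$, and $t_0(2\tau-t_0)$
increases with $t_0$ on $[0,\tau]$. So for $\sigma\le\eps$,
\[
t_0(2\tau-t_0)\ge\tfrac14(\eps-\sigma)(3\eps+5\sigma)\ge\tfrac34\eps(\eps-\sigma).
\]
The resulting bound is trivially true for $\sigma>\eps$ as well. The remaining
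terms of $\varphi$ sum to at least $2\sigma(1-\sigma)\ge2\beta\sigma$. Since
$2\beta\ge\frac34\kappa\eps$, we obtain
\begin{equation}\label{minPi}
\varphi\ge\tfrac34\kappa\eps^2\quad\text{on }\Pi .
\end{equation}

{\it The critical points.}
We have $\partial\varphi/\partial t_0=2\kappa(\tau-t_0)$ and
$\partial\varphi/\partial t_i=2(\theta-t_i)$ for $i\ge1$. For $b\in\{0,1\}^N$ with
$j=e^Tb$, define
\[
\xi^b:=\Big(0,\frac b{1+j}\Big),\qquad
\zeta^b:=(\eps+j\theta_j,\ \theta_jb),\qquad
\theta_j:=\frac{1+\kappa\eps}{1+j-\kappa j}.
\]
At $\xi^b$ we have $\theta=1/(1+j)$ and $t_0=0$. At $\zeta^b$ we have
$\theta=\theta_j$ and $t_0=\tau$. So all these points satisfy
\begin{equation}\label{kktphi}
t\ge0,\qquad\nabla\varphi(t)\ge0,\qquad t\circ\nabla\varphi(t)=0,\qquad
\theta\ge\frac1{N+1}.
\end{equation}
Let $Z$ be the set of the points $\xi^b,\zeta^b$ with $b\ne0$. On $Z$,
\[
\frac12\le\sigma\le\frac{j+1/4}{j+1/2}\le1-\beta .
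\]
Thus $Z\subseteq\Pi$, and $g_1\ge\frac14$ on $Z$. The two remaining points are
$\zeta^0=(\eps,0)\in\Pi$, where $g_1=\eps$ and $\varphi=\kappa\eps^2$, and
$\xi^0=0$, where $g_1=-\eps$ and $\varphi=0$.

{\it An interpolation inequality.}
Use the coordinates $(a,z):=t/\theta\in\re\times\re^N$, in which
$1/\theta=1+e^Tz-\kappa a$. For $q\in\re[t]_N$, the function
$Q(a,z):=\theta^{-N}q(t)$ is a polynomial of degree at most $N$. The points
$\xi^b$ and $\zeta^b$ become $(0,b)$ and $(a(b),b)$, where
\[
a(z):=\frac{\eps+(1+\eps)e^Tz}{1+\kappa\eps}.
\]
The quotient $\big(Q(a(z),z)-Q(0,z)\big)/a(z)$ is a polynomial in $z$ of degree
less than $N$. Its alternating sum over the cube therefore vanishes:
\[
\sum_{b\in\{0,1\}^N}(-1)^{e^Tb}\,\frac{Q(a(b),b)-Q(0,b)}{a(b)}=0 .
\]
Here $0<a(0)\le\eps$, and $a(b)\ge1$ for $b\ne0$. Moreover $Q(0,0)=q(\xi^0)$ and
$|Q(a(0),0)|\le|q(\zeta^0)|$. Isolating the term $b=0$ gives
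\[
|q(\xi^0)|\le|q(\zeta^0)|+\eps(N+1)^N\sum_{t\in Z}|q(t)| .
\]
With $B:=2^{N+2}(N+1)^{2N}$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{interp}
q(\xi^0)^2\le2q(\zeta^0)^2+B\eps^2\sum_{t\in Z}q(t)^2 .
\end{equation}
Let $\mu$ be the probability measure whose weights are proportional to $1$ at
$\xi^0$, to $2$ at $\zeta^0$, and to $4B\eps^3$ at each point of $Z$. By
\eqref{interp},
\begin{equation}\label{loc}
\int g_1q^2\,d\mu\ge0\qquad\text{for all } q\in\re[t]_N .
\end{equation}
On the other hand, $\int\varphi\,d\mu=\frac23\kappa\eps^2+O(\eps^3)$ as
$\eps\to0$. By \eqref{minPi} we can fix $\eps$ so that
$\int\varphi\,d\mu<\min_\Pi\varphi$.

{\it The matrix.}
Write $x\in\re^n$ as $x=(t,t')/C$ with $t'\in\re^3$, and let
\[
F(x):=\varphi(t)+M\sum_{i=1}^3\big(t'_i-g_i(t)\big)^2 .
\]
As $\Delta$ is compact, $\min_\Delta F\to\min_\Pi\varphi$ when $M\to\infty$. Fix
$M$ with $\gamma:=\min_\Delta F>\int\varphi\,d\mu$. Let $x^TAx$ be the quadratic
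form that agrees with $F-\gamma$ on $s=1$. Then $v^*=0$, so $A$ is copositive.

Let $y$ be the moment vector of the image of $\mu$ under
$t\mapsto(t,g_1,g_2,g_3)/C$. At each atom, $s=1$ and $\nabla F=C(\nabla\varphi,0)$.
By \eqref{pF} and \eqref{kktphi}, each atom satisfies $p_i\ge0$ and $x_ip_i=0$ for
all $i$. All atoms lie in $\Delta$, except
\[
\big(0,\ldots,0,-\eps,\,3\eps,\,5(1-\beta)\big)/C .
\]
This point has norm at most one, because $6\eps\le20(1-\beta)$. So the only
constraint of \eqref{sdp} left to check is the localizing constraint of the
coordinate $g_1/C$. By \eqref{loc}, it holds when $k-1\le N$. Thus
\[
v_k\le\int\varphi\,d\mu-\gamma<0\qquad\text{for all } k\le n-3 ,
\]
which proves Theorem~\ref{thm:mat}(iii).
\end{example}

The second example exploits the fact that \eqref{sdp} has no localizing
constraints for products of variables. It is in the spirit of the examples of
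Jacobi and Prestel \cite{JP01}, and it uses rapidly growing sequences as in
Friedrich \cite{Fri85}.

\begin{example}\label{ex:ten}
We need a nonzero polynomial $G(z_1,\ldots,z_N)$ with nonnegative coefficients,
where $\deg G\le m$ and $N<n$, and signed monomials $\mu_i(t)=\pm t^{\gamma_i}$
with distinct nonzero $0/1$ exponent vectors $\gamma_i$, such that
\begin{equation}\label{sing}
G(\mu(t))=0,\qquad(\nabla G)(\mu(t))=0\qquad\text{for all } t .
\end{equation}
For $m\ge4$, take $N=3$, $G=(z_3+z_1z_2)^2$ and $\mu=(t_1,t_2,-t_1t_2)$. For
$m=3$, take $N=12$ and $G=\operatorname{trace}(Z_1Z_2Z_3)$, where the $Z_i$ are
$2\times2$ matrices of variables. Let $\mu$ list the entries of
\[
Z_1=t_4\begin{bmatrix}1\\t_1\end{bmatrix}\begin{bmatrix}t_2&-1\end{bmatrix},\quad
Z_2=t_5\begin{bmatrix}1\\t_2\end{bmatrix}\begin{bmatrix}t_3&-1\end{bmatrix},\quad
Z_3=t_6\begin{bmatrix}1\\t_3\end{bmatrix}\begin{bmatrix}t_1&-1\end{bmatrix}.
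\]
Then $Z_1Z_2=Z_2Z_3=Z_3Z_1=0$, which gives \eqref{sing}. In both cases
$\deg\mu_i\le3$.

Fix $k$, and put $\mu_0:=1$, $\gamma_0:=0$. Choose signs $\chi(\alpha)=\pm1$,
depending only on $\alpha$ modulo $2$, such that
$\mu_i=\chi(\gamma_i)t^{\gamma_i}$ for $0\le i\le N$. For $R>3$, define a linear
functional on $\re[t]$ by
\[
\Lambda(t^\alpha):=\chi(\alpha)R^{\|\alpha\|^2}.
\]
Consider the quadratic form $q\mapsto\Lambda(\mu_iq^2)$ on $\re[t]_{3k}$, in the
basis $R^{-\|2\alpha+\gamma_i\|^2/2}\,t^\alpha$. By the parallelogram law, its
matrix has diagonal entries $1$ and off-diagonal entries
$\pm R^{-\|\alpha-\alpha'\|^2}$. So for large $R$,
\[
\tfrac12\sum_\alpha q_\alpha^2R^{\|2\alpha+\gamma_i\|^2}\le\Lambda(\mu_iq^2)
\le\tfrac32\sum_\alpha q_\alpha^2R^{\|2\alpha+\gamma_i\|^2}
\qquad(0\le i\le N).
\]
For $i\ge1$ we have $\|2\alpha+\gamma_i\|^2\ge\|2\alpha\|^2+1$. Hence the forms
$\Lambda(q^2)$ and $\Lambda((\mu_i-1)q^2)$, $i\in[N]$, are positive definite on
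$\re[t]_{3k}$.

Let $\omega:=\sum_{i=1}^N(\mu_i-1)$. For $\eta>0$, put
\begin{align*}
x(t)&:=\big(\eta(\mu_1-1),\ldots,\eta(\mu_N-1),\ 1-\eta\omega,\ 0,\ldots,0\big),\\
F(x)&:=G(1+x_1/\eta,\ldots,1+x_N/\eta)-G(e).
\end{align*}
The polynomial $F$ has nonnegative coefficients. So does its homogenization $f$ of
degree $m$, which is thus the form of a tensor with nonnegative entries.

Let $y_\alpha:=\Lambda(x(t)^\alpha)$. By \eqref{pF} and \eqref{sing}, the
identities $s=1$, $p_i=0$ and $f=-G(e)$ hold along $x(t)$. The moment matrix of
$y$ and the localizing matrices of $x_1,\ldots,x_N$ are positive semidefinite by
the choice of $\Lambda$. Those of $x_i$ with $i>N+1$ vanish. Finally,
\[
x_{N+1}(t)=1-\eta\omega,\qquad
1-\|x(t)\|^2=2\eta\omega-\eta^2\big(\omega^2+\|\mu-e\|^2\big).
\]
Since $\Lambda(q^2)$ and $\Lambda(\omega q^2)$ are positive definite, the last two
localizing constraints hold for small $\eta$. Then $y$ is feasible, and
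$v_k\le-G(e)<0$. This proves Theorem~\ref{thm:ten}(iii).
\end{example}

\section{Conclusions and discussions}

The relaxations of \cite{NYZ} have the worst-case order $n+O(1)$ on matrices. One
relaxation of this order both decides copositivity and yields a global minimizer.
For tensors of order at least three the relaxations have no uniform order, but a
generic rescaling reduces the test to one relaxation of order $O(m\rho)$.

\subsection*{Matrices of low rank}
The dependence on the affine rank is also optimal up to an additive constant. Let
$n\ge r\ge5$. Take the $r\times r$ matrix of Example~\ref{ex:mat}, and repeat its
first row and column until it has size $n$. This changes neither the affine rank
nor $v^*$. The measure of the example stays feasible when the new coordinates are
set to zero. Hence, among $n\times n$ matrices of affine rank at most $r$, the
worst-case order lies between $r-2$ and $r+1$.

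\subsection*{Comparison with inner approximations}
Theorem~\ref{thm:mat} does not conflict with \cite{BKT}. The constraints of
\eqref{sdp} involve products of the entries of $A$ with those of $y$, so they do
not describe the copositive cone as the projection of a spectrahedron. At the
lowest level, Y{\i}ld{\i}r{\i}m \cite{Yil25} showed that optimality conditions do
not improve finite RLT and SDP-RLT bounds for quadratic programs. By
Theorem~\ref{thm:mat}, they make the moment relaxation of order $\max\{n+1,4\}$
exact for every quadratic program over the simplex.

\subsection*{Open questions}
We have not determined which of the four values allowed by \eqref{kstar} is
$k^*(n)$. We do not know whether the order in Theorem~\ref{thm:ten} is optimal,
nor the least dimension in which cubic tensors have no uniform order.

\end{document}
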